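\documentclass[11pt,letterpaper]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\val}{\operatorname{val}}

\begin{document}
\begin{frontmatter}
\title{Interdiction with interval-valued data and a risk-averse follower: complexity in fixed dimension}
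\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the semi-pessimistic distributionally robust interdiction model of Ketkov and Prokopyev. Its \textit{follower} maximizes a worst-case conditional value-at-risk computed from private samples, and its \textit{leader} knows each entry of these samples only up to an interval. The model is known to be $\Sigma_2^p$-hard when the number $n$ of follower variables is unbounded. We prove that its decision version is $\Sigma_2^p$-complete for every fixed $n\ge 3$. Hardness holds for every follower's confidence level in $(0,1)$ and every Wasserstein radius, even if all profits are positive and the follower merely divides a budget among three items. For a follower with zero radius, we settle the remaining dimensions. The problem is $\Delta_2^p$-complete for $n=2$, and it is $NP$-complete for $n=1$ and for $n=2$ with positive profits. If this follower is risk-neutral, it is $NP$-complete for every fixed $n$. Finally, for $n=4$, approximation within any prescribed factor is $\Sigma_2^p$-hard, and a scenario-based discretization may need exponentially many scenarios, however they are chosen. Our reductions rely on numbers encoded in binary.
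\end{abstract}

\begin{keyword}
Bilevel optimization; Interdiction; Conditional value-at-risk; Interval data; Polynomial hierarchy
\end{keyword}
\end{frontmatter}

\section{Introduction}
In an interdiction game, a \textit{leader} spends limited resources to restrict the options of a \textit{follower}, who then collects the largest profit that remains available. We consider games with feasible sets
\begin{equation}\label{eq:sets}
X=\{\bx\in\{0,1\}^m:\mathbf{H}\bx\le\mathbf{h}\}\quad\text{and}\quad Y(\bx)=\{\by\in\R^n_+:\mathbf{F}\by+\mathbf{L}\bx\le\mathbf{f}\},
\end{equation}
where the follower's profit $\bc^\top\by$ is the leader's loss. Every instance is assumed to satisfy:
\begin{itemize}
\item[\textbf{A1.}] $X\neq\emptyset$, and $Y(\bx)$ is a non-empty polytope for all $\bx\in X$.
\end{itemize}

Ketkov and Prokopyev~\cite{KP} propose a data-driven version of this game. The vector $\bc$ is random, and each player optimizes a worst-case conditional value-at-risk (CVaR) over a Wasserstein ball around its own samples. If the leader knows the follower's samples, the game reduces to a mixed-integer linear program (MILP) of polynomial size. In the \textit{semi-pessimistic} model, the leader knows only an interval for each entry and guards against the worst data set that fits these intervals. That model is $\Sigma_2^p$-hard \cite[Theorem~5]{KP}. It is therefore approximated in~\cite{KP} by a finite list of candidate data sets, and cutting-set methods are suggested for future work.

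The hardness proof in~\cite{KP} uses a risk-neutral follower with one sample and an unbounded number of variables. It leaves room for a compact MILP, or a short exact list of scenarios, when the follower has few variables. In this paper, we show that three variables exclude the former (unless $NP=coNP$) and four exclude the latter.

\subsection{Related literature}
\textbf{Robust bilevel models.} The hardness result in~\cite{KP} is inherited from Buchheim et al.~\cite{BHH}, who treat interval uncertainty in a linear follower's objective of unbounded dimension. Closest to our instances is the work of Buchheim and Henke~\cite{BH}, where the leader sets the capacity of the follower's continuous knapsack. They solve the case of interval profits in polynomial time for any number of items, and they prove $NP$-hardness when each profit has two possible values. Our follower also fills a continuous knapsack. It has only three items and the uncertainty set is a box, but it maximizes a CVaR.

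\textbf{Bilevel models with a small follower.} Optimistic bilevel linear programs are polynomially solvable for a fixed number of follower variables~\cite{Deng}; see \cite{BD,KP2} for recent refinements. With integer variables, the problem is $\Sigma_2^p$-complete in general and $NP$-complete for a fixed number of follower variables~\cite{SC}. We show that no such drop occurs in the semi-pessimistic model.

\textbf{Computation with interval data.} Maximizing the variance of interval-valued observations is $NP$-hard~\cite{Ferson}. For interval linear programs of unbounded dimension, so are optimizing over all possibly optimal solutions~\cite{MG} and testing whether a given solution is possibly optimal~\cite{RHG}. To our knowledge, the complexity of the semi-pessimistic model has not been determined in any fixed dimension.

\subsection{Our approach and contributions}
Let $\alpha_f$ and $\varepsilon_f$ be the follower's confidence level and Wasserstein radius. Our results are as follows; see also Table~\ref{tab:results}.
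\begin{itemize}
\item For every $\alpha_f\in(0,1)$ and $\varepsilon_f\ge0$, the model is $\Sigma_2^p$-complete in every fixed dimension $n\ge3$, even with positive profits. Checking a single leader's decision, which is the subproblem of a cutting-set method, is $coNP$-complete (Theorems~\ref{thm:hard} and~\ref{thm:member}).
\item For $n=4$ and zero radii, approximating the optimal value within any prescribed factor is $\Sigma_2^p$-hard. Moreover, there are instances with $O(N)$ samples on which every set of fewer than $2^N$ scenarios underestimates the value by that factor. This second bound needs no complexity assumption (Theorem~\ref{thm:gap}).
\item For $\varepsilon_f=0$, the dimension three is best possible unless the polynomial hierarchy collapses. The model is $\Delta_2^p$-complete for $n=2$, where $\Delta_2^p=P^{NP}$. It is $NP$-complete for $n=1$, and for $n=2$ with positive profits (Theorems~\ref{thm:twohard} and~\ref{thm:two}).
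\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{ll|ccc}
Follower & Profits & $n=1$ & $n=2$ & fixed $n\ge3$\\\hline
$\alpha_f=0$ & positive or arbitrary & $NP$ & $NP$ & $NP$\\
$\alpha_f\in(0,1)$ & positive & $NP$ & $NP$ & $\Sigma_2^p$\\
$\alpha_f\in(0,1)$ & arbitrary & $NP$ & $\Delta_2^p$ & $\Sigma_2^p$\\\hline
\end{tabular}
\caption{Classes for which the semi-pessimistic model is complete when $\varepsilon_f=0$. The entries $\Sigma_2^p$ hold for every $\varepsilon_f\ge0$.}
\label{tab:results}
\end{table}

The lower bounds rest on one observation. A sample whose profit is strictly below the value-at-risk enters the CVaR with its full weight, so an interval can simulate a binary choice. Two further samples convert the capacities set by the leader into a target for a sum of such choices.

Our results have two limitations. The reductions use exponentially large numbers, so we do not claim strong hardness. Also, for $n\le2$ and $\varepsilon_f>0$, the only upper bound we prove is $\Sigma_2^p$.

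Section~\ref{sec:model} defines the model. Sections~\ref{sec:three} and~\ref{sec:two} treat $n\ge3$ and $n\le2$, respectively, and Section~\ref{sec:conclusion} concludes.

\textbf{Notation.} Bold letters denote vectors and matrices, $\mathbf{e}_i$ is a unit vector, $\one$ is the all-ones vector, and $a^+=\max\{a,0\}$. A \textit{subset sum} of integers $a_1,\dots,a_N$ is a number $a(T)=\sum_{j\in T}a_j$ with $T\subseteq\{1,\dots,N\}$. All input data are rational and encoded in binary.

\section{Model setup and assumptions}\label{sec:model}
\textbf{Data.} We adopt the setting of \cite[Section~5]{KP}.
\begin{itemize}
\item[\textbf{A2.}] The profit vector lies in a known non-empty polytope $S=\{\bc\in\R^n:\mathbf{B}\bc\le\mathbf{b}\}$.
\item[\textbf{A3.}] The leader has a finite data set in $S$. The follower has a data set $\bC=(\bc^1,\dots,\bc^k)$, of which the leader knows only that $\bC\in U:=U^1\times\dots\times U^k$. Each $U^j\subseteq S$ is a box, whose sides may have length zero.
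\end{itemize}
Elements of $U$ are called \textit{scenarios}. We say that \textit{profits are positive} if $S\subset(0,\infty)^n$.

\textbf{Objective functions.} Player $i\in\{l,f\}$ has a confidence level $\alpha_i\in[0,1)$ and a radius $\varepsilon_i\ge0$. Its ambiguity set $\mathcal{Q}_i$ consists of the distributions on $S$ within type-1 Wasserstein distance $\varepsilon_i$ of its empirical distribution. Distances use the $\ell_p$-norm with $p\in\{1,\infty\}$, and $q$ is the conjugate exponent. The follower maximizes $\varphi_{\bC}$ and the leader minimizes $\ell$, where
\[
\varphi_{\bC}(\by)=\min_{\mathbb{Q}\in\mathcal{Q}_f(\bC)}\max_{t}\Big\{t-\frac{\mathbb{E}_{\mathbb{Q}}(t-\bc^\top\by)^+}{1-\alpha_f}\Big\},\qquad
\ell(\by)=\max_{\mathbb{Q}\in\mathcal{Q}_l}\min_{t}\Big\{t+\frac{\mathbb{E}_{\mathbb{Q}}(\bc^\top\by-t)^+}{1-\alpha_l}\Big\}.
\]
Put $s=(1-\alpha_f)k$, $\Gamma=\{\bgam\in[0,1]^k:\one^\top\bgam=s\}$ and $\mathcal{N}(\by,\lambda)=\{\bnu\ge\mathbf{0}:\|\mathbf{B}^\top\bnu+\by\|_q\le\lambda\}$. We use two known representations:
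\begin{align}
s\varphi_{\bC}(\by)&=\max_{t,\ \lambda\ge0,\ \bnu^j\in\mathcal{N}(\by,\lambda)}\Big\{st-k\varepsilon_f\lambda-\sum_{j}\big(t-\by^\top\bc^j+(\mathbf{b}-\mathbf{B}\bc^j)^\top\bnu^j\big)^+\Big\},\label{eq:max}\\
s\varphi_{\bC}(\by)&=\min_{\bgam\in\Gamma,\ \bw^j\in S}\Big\{\sum_j\gamma_j\by^\top\bw^j:\ \sum_j\gamma_j\|\bw^j-\bc^j\|_p\le k\varepsilon_f\Big\}.\label{eq:min}
\end{align}
The first is \cite[Lemma~1]{KP}, based on \cite[Corollary~5.1]{EK}. For the second, recall that the left-tail CVaR is the smallest mean profit over a portion of the distribution of mass $1-\alpha_f$. The part of this portion transported from sample $j$ has mass $\gamma_j/k$ and barycenter $\bw^j$. By convexity of $S$ and of the norm, it may be concentrated at $\bw^j$.

The same formulas, with signs reversed, hold for $\ell$. In particular, each sublevel set of $\ell$ is a projection of a polyhedron of polynomial size.

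\textbf{Semi-pessimistic model.} Let $\Psi(\bx,\bC)=\argmax_{\by\in Y(\bx)}\varphi_{\bC}(\by)$. The model of~\cite{KP} is
\[
[\textbf{DRI-SP}]:\qquad z(U):=\min_{\bx\in X}\ \sup_{\bC\in U}\ \min_{\by\in\Psi(\bx,\bC)}\ell(\by).
\]
Its scenario-based discretization is $z(U')$ for a finite set $U'\subseteq U$. All completeness results refer to the decision problem
\begin{itemize}
\item[] [\textbf{SP-D}]: Given an instance and a threshold $\tau$, is $z(U)\le\tau$?
\end{itemize}
Let $Z(\bx)=\{\by\in Y(\bx):\ell(\by)\le\tau\}$. A scenario $\bC$ \textit{refutes} $\bx$ if $\Psi(\bx,\bC)\cap Z(\bx)=\emptyset$, and $\bx$ is \textit{refutable} if some $\bC\in U$ refutes it. The answer to [\textbf{SP-D}] is ``yes'' exactly when some $\bx\in X$ is not refutable.

The next lemma lets us work with sums of hinge functions at any confidence level.

\begin{lemma}\label{lem:hinge}
Let $\alpha_f\in(0,1)$, $\varepsilon_f=0$ and $k=\lceil J/\min\{\alpha_f,1-\alpha_f\}\rceil$. Given $\bpi^0,\dots,\bpi^J\in\R^n$, set $\bc^j=\bpi^0+s\bpi^j$ for $1\le j\le J$ and $\bc^j=\bpi^0$ for $J<j\le k$. Then
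\[
\varphi_{\bC}(\by)=\by^\top\bpi^0+\sum_{j=1}^J\min\{0,\by^\top\bpi^j\}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:min}, $\varphi_{\bC}(\by)=\by^\top\bpi^0+\min_{\bgam\in\Gamma}\sum_{j\le J}\gamma_j\by^\top\bpi^j$. Since $J\le s\le k-J$, every point of $[0,1]^J$ extends to a point of $\Gamma$.
\end{proof}

\begin{example}\upshape
Consider $\min\{0,\theta y_1-2y_2\}$ with $\theta\in[-1,2]$ at the point $(2,1)$. Its gradient is $(\theta,-2)$ for $\theta<1$ and $(0,0)$ for $\theta>1$. For $\theta=1$, its supergradients fill the segment from $(0,0)$ to $(1,-2)$. The possible supergradients thus cover two sides of a triangle and meet the third side only at its endpoints $(0,0)$ and $(-1,-2)$. Now add independent copies of this function, scaled by $a_1,\dots,a_N$. Then $D\cdot(-1,-2)$ is a possible supergradient exactly when $D$ is a subset sum. \hfill$\square$
\end{example}

\section{Three or more follower variables}\label{sec:three}
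\subsection{Encoding subset sums}
Let $a_1,\dots,a_N$ and $\bar D$ be positive integers, and put
\[
M=10(\bar D+1)^2,\qquad \sigma=\frac1{2M},\qquad \delta=\frac{\sigma}{10}.
\]
For an integer $D\in[0,\bar D]$, define
\[
P(D)=\{\by\in\R^3_+:\ \one^\top\by=4,\ y_2\le1+\sigma D,\ y_3\le1-\sigma D\},\qquad \bv(D)=(2,\,1+\sigma D,\,1-\sigma D).
\]
The uncertain parameters are $\omega=(\theta_1,\dots,\theta_N,\mu_2,\mu_3)\in\Omega:=[-1,2]^N\times[0,3M]^2$. They determine the vectors
\begin{gather*}
\bpi^0=(0,\tfrac14-4M,\tfrac14-4M),\qquad \bpi^j=a_j(\theta_j,0,-2)\quad(1\le j\le N),\\
\bpi^{N+1}=(-M,\mu_2,0),\qquad \bpi^{N+2}=(-M,0,\mu_3).
\end{gather*}
Finally, let
\[
\Phi_\omega(\by)=\by^\top\bpi^0+\sum_{j=1}^{N+2}\min\{0,\by^\top\bpi^j\},\qquad A(\omega)=\sum_{j:\,\theta_j<0}a_j .
\]

\begin{lemma}\label{lem:gadget}
Let $D\in[0,\bar D]$ be an integer.
\begin{itemize}
\item[(i)] If $D$ is a subset sum, then some $\omega\in\Omega$ satisfies $\Phi_\omega(\by)\le\Phi_\omega(\bv(D))-\frac14(y_1-2)$ for all $\by$ with $\one^\top\by=4$.
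\item[(ii)] If $\omega\in\Omega$ and a maximizer of $\Phi_\omega$ over $P(D)$ has $y_1\le2+\delta$, then $A(\omega)=D$.
\end{itemize}
\end{lemma}
\begin{proof}
The supergradients of $\Phi_\omega$ at $\by$ are the vectors $\bg=\bpi^0+\sum_j\gamma_j\bpi^j$ with $\gamma_j\in[0,1]$, where $\gamma_j=1$ if $\by^\top\bpi^j<0$ and $\gamma_j=0$ if $\by^\top\bpi^j>0$. They satisfy
\begin{subequations}\label{eq:diff}
\begin{align}
g_2-g_1&=\tfrac14-4M-\sum_{j\le N}\gamma_ja_j\theta_j+\gamma_{N+1}(\mu_2+M)+\gamma_{N+2}M,\label{eq:diff2}\\
g_3-g_1&=\tfrac14-4M-\sum_{j\le N}\gamma_ja_j(2+\theta_j)+\gamma_{N+1}M+\gamma_{N+2}(\mu_3+M).\label{eq:diff3}
\end{align}
\end{subequations}

(\textit{i}) Let $a(T)=D$, and choose
\begin{equation}\label{eq:canonical}
\theta_j=-1\ \ (j\in T),\qquad \theta_j=2\ \ (j\notin T),\qquad \mu_2=2M-D,\qquad \mu_3=2M+D.
\end{equation}
For $j\le N$, the product $\bv(D)^\top\bpi^j$ is negative if $j\in T$ and positive otherwise. For $j\in\{N+1,N+2\}$, it equals $-\sigma D^2\le0$, so we may take $\gamma_{N+1}=\gamma_{N+2}=1$. Then \eqref{eq:diff} gives $g_2-g_1=g_3-g_1=\frac14$. The claim is the supergradient inequality at $\bv(D)$.

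(\textit{ii}) The maximizer $\by$ satisfies $y_2\ge1+\sigma D-\delta>0$ and $y_3\ge1-\sigma D-\delta>0$. Hence $\mathbf{e}_1-\mathbf{e}_2$ and $\mathbf{e}_1-\mathbf{e}_3$ are feasible directions. By optimality, some supergradient $\bg$ lies in the normal cone of $P(D)$ at $\by$, and so $g_2\ge g_1$ and $g_3\ge g_1$.

If $\theta_j<0$, then $\by^\top\bpi^j<0$ and $\gamma_j=1$. Since $\theta_j\ge-1$ for all $j$, we obtain
\[
-\sum_{j\le N}\gamma_ja_j\theta_j\ \le\ A(\omega)\ \le\ \sum_{j\le N}\gamma_ja_j(2+\theta_j).
\]
Moreover, $\gamma_{N+1}>0$ forces $\mu_2\le My_1/y_2$, and $\gamma_{N+2}>0$ forces $\mu_3\le My_1/y_3$. Substituting these bounds into \eqref{eq:diff} yields
\begin{subequations}\label{eq:window}
\begin{align}
A(\omega)+\tfrac14&\ \ge\ M\Big(2-\frac{y_1}{y_2}\Big)\ \ge\ \frac{D-0.15}{1+\sigma D-\delta}\ \ge\ D-\tfrac14,\label{eq:lower}\\
A(\omega)-\tfrac14&\ \le\ M\Big(\frac{y_1}{y_3}-2\Big)\ \le\ \frac{D+0.15}{1-\sigma D-\delta}\ \le\ D+\tfrac14.\label{eq:upper}
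\end{align}
\end{subequations}
The middle inequalities use $2M\sigma=1$ and $3M\delta=0.15$. For the last ones, each denominator differs from $1$ by at most $\sigma(\bar D+1)\le\frac12$. Each fraction therefore differs from its numerator by at most $2\sigma(\bar D+1)^2=0.1$. Thus $|A(\omega)-D|\le\frac12$, and both numbers are integers.
\end{proof}

\subsection{Complexity}
We reduce from the following problem, which Eggermont and Woeginger~\cite{EW} proved to be $\Sigma_2^p$-complete:
\begin{itemize}
\item[] [\textbf{SSI}]: Given positive integers $a_1,\dots,a_N$, $D_0$ and $r\le N$, is there an integer $D\in[D_0,D_0+2^r-1]$ that is not a subset sum?
\end{itemize}
The idea of letting the leader spell out $D$ in binary comes from the bilevel knapsack reductions of Caprara et al.~\cite{CCLW}.

\begin{theorem}\label{thm:hard}
Fix rational $\alpha_f\in(0,1)$, $\alpha_l\in[0,1)$ and $\varepsilon_f,\varepsilon_l\ge0$, and let $p\in\{1,\infty\}$. Then {\upshape[\textbf{SP-D}]} is $\Sigma_2^p$-hard for $n=3$. This holds even if profits are positive, each sample has at most one uncertain entry, $X$ is given by one knapsack constraint, and
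\[
Y(\bx)=\{\by\in\R^3_+:\ \one^\top\by\le4,\ y_2\le f_2-\mathbf{l}_2^\top\bx,\ y_3\le f_3-\mathbf{l}_3^\top\bx\}
\]
with $\mathbf{l}_2,\mathbf{l}_3\ge\mathbf{0}$. On such instances, deciding whether a given $\bx$ is refutable is $NP$-hard.
\end{theorem}
\begin{proof}
\textit{Feasible sets.} Take an instance of [\textbf{SSI}] and set $\bar D=D_0+2^r-1$. Write $\bx=(\bx',\bx'')\in\{0,1\}^{2r}$ and $\langle\bx'\rangle=\sum_{i=1}^r2^{i-1}x'_i$. Define
\begin{gather*}
X=\{\bx:\langle\bx'\rangle+\langle\bx''\rangle\le2^r-1\},\qquad D(\bx)=D_0+\langle\bx''\rangle,\\
Y(\bx)=\{\by\in\R^3_+:\ \one^\top\by\le4,\ y_2\le1+\sigma(\bar D-\langle\bx'\rangle),\ y_3\le1-\sigma D(\bx)\}.
\end{gather*}
Assumption \textbf{A1} holds because these sets are bounded and contain the origin. The face $P_{\bx}=Y(\bx)\cap\{\one^\top\by=4\}$ contains $P(D(\bx))$. The two sets coincide if $\bx$ is \textit{tight}, meaning that it exhausts the leader's budget. Every integer in $[D_0,\bar D]$ equals $D(\bx)$ for a tight $\bx$.

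Let $\bu=\mathbf{e}_1$ if $p=1$ and $\bu=\one$ if $p=\infty$. Then $\bu^\top\by\le\|\by\|_q$ on $\R^3_+$. Equality holds on $P_{\bx}$, because $y_1$ is the largest coordinate there. Put $\kappa_i=\varepsilon_i/(1-\alpha_i)$ for $i\in\{l,f\}$.

\textit{Follower's data.} Form the samples of Lemma~\ref{lem:hinge} from $\bpi^0,\dots,\bpi^{N+2}$. Add $\Lambda\one$ to every sample, with $\Lambda$ so large that all entries become at least $1+\kappa_f$ for all $\omega\in\Omega$. Then add $\kappa_f\bu$ to every sample. As $\omega$ ranges over $\Omega$, the data set ranges over a product of boxes $U$, with at most one uncertain entry per sample. Let $S=[1,\Lambda']^3$, where $\Lambda'\ge2+2\kappa_l$ bounds all entries. All numbers can be chosen of polynomial size.

By H\"older's inequality, the transport in \eqref{eq:min} lowers $\varphi_{\bC}(\by)$ by at most $\kappa_f\|\by\|_q$. For $\by\ge\mathbf{0}$, this bound is attained by $\bw^j=\bc^j-\kappa_f\bd\in S$, where $\bd\ge\mathbf{0}$, $\|\bd\|_p=1$ and $\bd^\top\by=\|\by\|_q$. Hence
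\[
\varphi_{\bC}(\by)=\big[\Phi_\omega(\by)+\Lambda\one^\top\by\big]+\kappa_f\big(\bu^\top\by-\|\by\|_q\big).
\]
The term in square brackets is the empirical CVaR of positive samples, so it increases strictly in each coordinate. Its maximizers over $Y(\bx)$ therefore lie in $P_{\bx}$. The other term is nonpositive and vanishes on $P_{\bx}$. It follows that $\Psi(\bx,\bC)=\argmax_{P_{\bx}}\Phi_\omega$.

\textit{Leader's data.} The leader has the single sample $\hat{\bc}=(1,2,2)+\kappa_l(\one-\bu)$. By the same argument, $\ell(\by)=\hat{\bc}^\top\by+\kappa_l\|\by\|_q$, which equals $8+4\kappa_l-y_1$ on $P_{\bx}$. Set $\tau=6+4\kappa_l-\delta$. Then $\omega$ refutes $\bx$ exactly when all maximizers of $\Phi_\omega$ over $P_{\bx}$ have $y_1<2+\delta$.

\textit{Correctness.} If $D(\bx)$ is a subset sum, then Lemma~\ref{lem:gadget}(\textit{i}) gives a scenario in which all maximizers have $y_1\le2$, since $\bv(D(\bx))\in P_{\bx}$. So $\bx$ is refutable. If $\bx$ is tight and $D(\bx)$ is not a subset sum, then $\bx$ is not refutable by Lemma~\ref{lem:gadget}(\textit{ii}). Hence [\textbf{SSI}] and [\textbf{SP-D}] have the same answer. Fixing a tight $\bx$ with $D(\bx)=D_0$ gives a reduction from the subset sum problem, which proves the last claim.
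\end{proof}

Hardness carries over to larger $n$ by adding variables that are fixed at zero. We next prove matching upper bounds. As in Buchheim's proof that bilevel linear programming is in $NP$~\cite{Buchheim}, the certificate consists of bases and contains no numerical solution. We also use the following result of Renegar \cite[Theorem~1.1]{Renegar}. For a fixed number of real variables, solvability of a system of rational polynomial equations and strict or weak inequalities can be decided in time polynomial in the number of polynomials, their degrees and the bit length of their coefficients.

\begin{theorem}\label{thm:member}
Let $n$ be fixed. Deciding whether a given $\bx\in X$ is refutable is in $NP$, and hence {\upshape[\textbf{SP-D}]} is in $\Sigma_2^p$. If $\alpha_f=\varepsilon_f=0$, then refutability is decidable in polynomial time, and hence {\upshape[\textbf{SP-D}]} is in $NP$.
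\end{theorem}
\begin{proof}
A linear program decides whether $Z=Z(\bx)$ is empty, in which case $\bx$ is refutable. Assume $Z\ne\emptyset$. Then $\bC$ refutes $\bx$ exactly when $\varphi_{\bC}(\by)>\max_Z\varphi_{\bC}$ for some $\by\in Y(\bx)$.

The vectors $\sum_j\gamma_j\bw^j$ allowed in \eqref{eq:min} form a compact convex set, as one sees by treating the products $\gamma_j\bw^j$ as variables. We apply the minimax theorem to $\max_Z\varphi_{\bC}$ and use \eqref{eq:max} for $\varphi_{\bC}(\by)$. Thus $\bx$ is refutable exactly when
\begin{equation}\label{eq:certificate}
st-k\varepsilon_f\lambda-\sum_j\big(t-\by^\top\bc^j+(\mathbf{b}-\mathbf{B}\bc^j)^\top\bnu^j\big)^+\ \ge\ \eta+\max_{\bz\in Z}\ \sum_j\gamma_j\bz^\top\bw^j
\end{equation}
has a solution with $\eta>0$, $\bC\in U$, $\by\in Y(\bx)$, $\lambda\ge0$, $\bnu^j\in\mathcal{N}(\by,\lambda)$, $\bgam\in\Gamma$, $\bw^j\in S$, and numbers $\rho_j\ge\|\bw^j-\bc^j\|_p$ satisfying $\sum_j\gamma_j\rho_j\le k\varepsilon_f$.

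Any solution can be normalized in two ways. First, replace $\bgam$ by a vertex of the polytope
\[
\Big\{\bgam'\in[0,1]^k:\ \sum_j\gamma'_j(1,\bw^j,\rho_j)=\sum_j\gamma_j(1,\bw^j,\rho_j)\Big\}.
\]
Such a vertex has at most $n+2$ fractional entries. Second, since $\mathbf{b}-\mathbf{B}\bc^j\ge\mathbf{0}$, we may replace $\bnu^j$ by a vertex of $\mathcal{N}(\by,\lambda)$ that minimizes $(\mathbf{b}-\mathbf{B}\bc^j)^\top\bnu$. Apart from $\bnu\ge\mathbf{0}$, this polyhedron has at most $2^n$ inequalities, with constant left-hand sides and with right-hand sides linear in $(\by,\lambda)$. Once a basis is specified, $\bnu^j$ is therefore a linear function of $(\by,\lambda)$.

The certificate lists the zero and unit entries of $\bgam$ and these $k$ bases. Let $\bxi$ collect $\by,t,\lambda,\eta$ and the other entries of $\bgam$, so that $\bxi$ has at most $2n+5$ components. Linearize the positive parts and the norms, and dualize the linear program over $Z$ in \eqref{eq:certificate}. All conditions except $\eta>0$ then take the form
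\[
\mathbf{A}(\bxi)\boldsymbol{\chi}=\mathbf{r}(\bxi),\qquad\boldsymbol{\chi}\ge\mathbf{0},
\]
where $\boldsymbol{\chi}$ encodes the remaining unknowns, and $\mathbf{A}$ and $\mathbf{r}$ are affine in $\bxi$.

If this system is feasible, it has a basic feasible solution. We add the row and column indices of its basis matrix to the certificate. The verifier must decide whether, for some $\bxi$ with $\eta>0$, this matrix is nonsingular and the basic solution satisfies the whole system. By Cramer's rule, this is a system of polynomially many conditions of polynomial degree in $\bxi$. Their coefficients can be computed by interpolation in polynomial time, because $\bxi$ has fixed dimension. Renegar's result completes the verification.

Finally, let $\alpha_f=\varepsilon_f=0$. Then $\varphi_{\bC}(\by)=\bar{\bc}^\top\by$, where the sample mean $\bar{\bc}$ ranges over a box. So $\bx$ is refutable exactly when $\max_{\bar{\bc}}\{\bar{\bc}^\top\bv-\max_{\bz\in Z}\bar{\bc}^\top\bz\}>0$ for some vertex $\bv$ of $Y(\bx)$. There are polynomially many vertices, and each gives a linear program after dualization.
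\end{proof}

\subsection{Approximation and scenario-based discretization}
The gap between the two cases in Theorem~\ref{thm:hard} is small. One more variable makes it arbitrarily large.

\begin{theorem}\label{thm:gap}
Fix a rational $\alpha_f\in(0,1)$. Consider instances with $\varepsilon_l=\varepsilon_f=0$, positive profits, $n=4$, and four follower constraints with $\mathbf{F},\mathbf{L}\ge\mathbf{0}$. Let $K\ge2$ be an integer given in binary.
\begin{itemize}
\item[(i)] It is $\Sigma_2^p$-hard to distinguish $z(U)=1$ from $z(U)>K$.
\item[(ii)] For every $N\ge1$, there is an instance with $m=2N$, $k=O(N)$ and numbers of $O(N+\log K)$ bits such that $z(U)>K$, while $z(U')=1$ for every non-empty $U'\subseteq U$ with $|U'|<2^N$.
\end{itemize}
\end{theorem}
\begin{proof}
Start from the construction in Theorem~\ref{thm:hard} with zero radii. Add a variable $y_4\ge0$ and the constraint $y_1+\delta y_4\le2+\delta$. Replace each follower's sample $(c_1,c_2,c_3)$ by $(c_1+1,c_2,c_3,\delta)$. The leader's sample is now $(\frac14,\frac14,\frac14,K)$, and $S$ is any box in $(0,\infty)^4$ that contains all the data.

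The follower's objective gains the term $y_1+\delta y_4$. The new constraint is therefore active at every optimum, and this term is constant there. The upper bounds on $y_1,y_2,y_3$ sum to more than $4$, so $y_1+y_2+y_3=4$ at every optimum as well. Hence $(y_1,y_2,y_3)$ maximizes $\Phi_\omega$ over $P_{\bx}\cap\{y_1\le2+\delta\}$, and
\[
y_4=(2+\delta-y_1)/\delta,\qquad \ell(\by)=1+Ky_4\ge1.
\]

If $D(\bx)$ is a subset sum, Lemma~\ref{lem:gadget}(\textit{i}) gives a scenario in which every response has $y_1\le2$, and so $\ell>K$. Now let $\bx$ be tight and $A(\omega)\ne D(\bx)$. By concavity, a response with $y_1<2+\delta$ would maximize $\Phi_\omega$ over all of $P(D(\bx))$, contrary to Lemma~\ref{lem:gadget}(\textit{ii}). Every response therefore has $\ell=1$. These two facts prove (\textit{i}).

For (\textit{ii}), use the same construction with $a_j=2^{j-1}$, $r=N$ and $D_0=0$. Every integer in $[0,2^N-1]$ is a subset sum, so $z(U)>K$. If $|U'|<2^N$, then some integer $D$ in this range differs from $A(\omega)$ for every scenario in $U'$. The tight decision with $D(\bx)=D$ shows that $z(U')=1$.
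\end{proof}

Part (\textit{ii}) applies however the scenarios are selected. In particular, a cutting-set method~\cite{MB} must generate $2^N$ scenarios before its lower bound rises above $1$. This does not conflict with \cite[Theorem~7]{KP}, which is asymptotic and compares $z(U')$ with the value under the true data set.

Risk aversion is essential here. If $\alpha_f=\varepsilon_f=0$, then $\Psi(\bx,\bC)$ depends on $\bC$ only through the signs of $\bar{\bc}^\top\bd$ over the possible edge directions $\bd$ of $Y(\bx)$. These directions are determined by $\mathbf{F}$. With four variables and four constraints, a bounded number of scenarios then gives the exact value.

\section{At most two follower variables}\label{sec:two}
Throughout this section, $\varepsilon_f=0$.

\subsection{Hardness}
\begin{theorem}\label{thm:twohard}
Problem {\upshape[\textbf{SP-D}]} is $NP$-hard for $n=1$, positive profits and any $\alpha_f\in[0,1)$. For every fixed rational $\alpha_f\in(0,1)$, it is $\Delta_2^p$-hard for $n=2$ and profits of arbitrary sign.
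\end{theorem}
\begin{proof}
For the first claim, let $S=\{1\}$, $X=\{\bx\in\{0,1\}^N:\mathbf{a}^\top\bx\le D\}$ and $Y(\bx)=[0,D-\mathbf{a}^\top\bx]$. Then $z(U)\le0$ exactly when $D$ is a subset sum.

\textit{A $\Delta_2^p$-hard question.} Krentel~\cite{Krentel} showed that it is $\Delta_2^p$-complete to decide whether the lexicographically largest satisfying assignment of a CNF formula sets its last variable to true. We may assume that the formula is satisfiable. To this end, add a new leading variable that imposes the formula when true and forces all other variables to be false otherwise.

We pass to subset sums by Krentel's device of low-order weights. Let the formula have $r$ variables. The standard reduction from satisfiability gives positive integers $a'_1,\dots,a'_N$ and a target $D'$, with one item for each literal and some slack items. Subsets of sum $D'$ contain exactly one literal of each variable, and they induce exactly the satisfying assignments. Set $a_j=2^ra'_j$, add $2^{r-i}$ to the item of the negated $i$-th variable, and put $D_0=2^rD'$.

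The added terms total less than $2^r$. So every optimal solution of
\begin{equation}\label{eq:knap}
\min\{\mathbf{a}^\top\bx:\ \mathbf{a}^\top\bx\ge D_0,\ \bx\in\{0,1\}^N\}
\end{equation}
induces the lexicographically largest satisfying assignment. Let item $1$ represent the last variable being true. It is then $\Delta_2^p$-hard to decide whether \eqref{eq:knap} has an optimal solution with $x_1=1$.

\textit{A modified construction.} Let $\bar D=\sum_ja_j$. In $\Phi_\omega$, replace the term $\min\{0,\by^\top\bpi^{N+1}\}$ by $-My_1+(2M-D_0)y_2$. Formulas \eqref{eq:diff} remain valid, with $\gamma_{N+1}=1$ and $\mu_2=2M-D_0$.

If $D_0\le a(T)\le D$, choose $\theta_j$ and $\mu_3$ as in \eqref{eq:canonical}. At $\bv(D)$ we obtain
\[
g_2-g_1=\tfrac14+a(T)-D_0>0,\qquad g_3-g_1=\tfrac14+D-a(T)>0,
\]
so $\bv(D)$ is the unique maximizer over $P(D)$. Conversely, suppose that a maximizer has $y_1\le2+\delta$. In the proof of Lemma~\ref{lem:gadget}(\textit{ii}), inequality \eqref{eq:upper} is unchanged, while \eqref{eq:diff2} now gives $0\le\frac14+A(\omega)-D_0$. Thus $D_0\le A(\omega)\le D$.

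\textit{The instance.} No remaining hinge term involves $y_2$. After substituting $y_2=4-y_1-y_3$ and dropping a constant, the objective has the form of Lemma~\ref{lem:hinge} in the variables $(y_1,y_3)$. This defines $U$. Set
\begin{gather*}
X=\{\bx\in\{0,1\}^N:\mathbf{a}^\top\bx\ge D_0,\ x_1=1\},\qquad D(\bx)=\mathbf{a}^\top\bx-1,\\
Y(\bx)=\{(y_1,y_3)\ge\mathbf{0}:\ 3-\sigma D(\bx)\le y_1+y_3\le4,\ y_3\le1-\sigma D(\bx)\}.
\end{gather*}
Here $\one\in X$, and $Y(\bx)$ is the projection of $P(D(\bx))$. Let the leader have the single sample $(-1,0)$ and $\varepsilon_l=0$. Let $S$ be a box containing all the data, and let $\tau=-2-\delta$. Then $\bx$ is refutable exactly when a subset sum lies in $[D_0,\mathbf{a}^\top\bx-1]$, that is, when $\bx$ is not optimal in~\eqref{eq:knap}.
\end{proof}

\subsection{Reduction to local tests}
By \eqref{eq:min}, $\varphi_{\bC}(\by)=s^{-1}\min_{\bgam\in\Gamma}\sum_j\gamma_j\by^\top\bc^j$. This function is jointly continuous, and it is concave and positively homogeneous in $\by$. For $\by\ge\mathbf{0}$, it is nondecreasing in $\bC$. Let $\bC^+$ and $\bC^-$ be the largest and the smallest scenario, which we call the \textit{corners}.

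Write $\varphi'_{\bC}(\bz;\bd)$ for the one-sided directional derivative. For each sign, define the test
\[
T^\pm(\bz,\bd):\qquad\text{some }\bC\in U\text{ satisfies }\ \pm\varphi_{\bC}(\bz)>0\ \text{ and }\ \varphi'_{\bC}(\bz;\bd)>0 .
\]
For $n=2$, let $\mathcal{D}$ consist of $\pm\mathbf{e}_1$, $\pm\mathbf{e}_2$ and the nonzero vectors $\pm(-F_{i2},F_{i1})$. This set contains the edge directions of every $Y(\bx)$.

\begin{lemma}\label{lem:local}
Let $n\le2$. Given $\bx\in X$, one can in polynomial time either decide whether $\bx$ is refutable, or compute at most four tests $T^\pm(\bz,\bd)$ such that $\bx$ is refutable exactly when at least one of them holds. In each test, $\bd\in\mathcal{D}$ is a feasible direction at $\bz\in Y(\bx)$, and $\bz,\bd$ are linearly independent.
\end{lemma}
\begin{proof}
We omit $\bx$ from the notation. Linear programming decides whether a corner refutes $\bx$. Assume that neither does, so that $Z\ne\emptyset$.

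If $Y$ lies on a ray from the origin, then $\varphi_{\bC}$ is linear on $Y$, with a slope that is monotone in $\bC$. Hence $\Psi(\bC)$ contains $\Psi(\bC^+)$ or $\Psi(\bC^-)$, and $\bx$ is not refutable. Assume from now on that $Y$ lies on no such ray.

\textit{Step 1: the sign of the optimal value.} Let $\val(\bC)=\max_Y\varphi_{\bC}$ and $U^\pm=\{\bC\in U:\pm\val(\bC)>0\}$. By monotonicity, $U^\pm$ is either empty or star-shaped about $\bC^\pm$.

Suppose that $\bC$ refutes $\bx$ and $\val(\bC)=0$. Then $\max_Z\varphi_{\bC}=-\eta<0$. As we move from $\bC$ to $\bC^-$, the objective stays at most $-\eta$ on $Z$. Since $\bC^-$ does not refute $\bx$, we have $\val(\bC^-)\le-\eta$. An intermediate scenario thus has value $-\eta/2$, and it refutes $\bx$. It therefore suffices to examine $U^+$ and $U^-$. Fix a sign for which $U^\pm\ne\emptyset$.

\textit{Step 2: a boundary arc.} Let $E^+$ consist of the nonzero points of $Y$ that are farthest from the origin on their rays. Let $E^-$ consist of the nearest ones; note that $\mathbf{0}\notin Y$ if $U^-\ne\emptyset$. Then $E^\pm$ is a polygonal arc with no edge on a line through the origin. We order it by polar angle, written $\prec$. By homogeneity, $\Psi(\bC)\subseteq E^\pm$ for $\bC\in U^\pm$.

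The set $Z\cap E^\pm$ has finitely many components, all closed. Let $I$ be one that meets $\Psi(\bC^\pm)$. For $\bC\in U^\pm$, the convex set $\Psi(\bC)\cap Z$ meets at most one component. Since $\Psi$ has a closed graph, the scenarios for which it meets a given component form a relatively closed subset of $U^\pm$. If no scenario in $U^\pm$ refutes $\bx$, these subsets partition the connected set $U^\pm$, so $\Psi(\bC)$ always meets $I$.

Consequently, some scenario in $U^\pm$ refutes $\bx$ exactly when $\Psi(\bC)$ misses $I$ for some $\bC\in U^\pm$. As $\Psi(\bC)$ is connected, it then lies entirely after $I$ or entirely before $I$. By symmetry, we treat the first case only. Let $\bz$ be the last point of $I$. If $\bz$ is the last point of $E^\pm$, this case cannot occur. Otherwise, let $\bd\in\mathcal{D}$ point forward along $E^\pm$ at $\bz$. We claim that
\begin{equation}\label{eq:claim}
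\Psi(\bC)\text{ lies entirely after }\bz\text{ for some }\bC\in U^\pm\quad\Longleftrightarrow\quad T^\pm(\bz,\bd).
\end{equation}

\textit{Step 3: concavity along the arc.} Let $\by'\prec\by\prec\by''$ on $E^\pm$. Then $\by=\varrho(\lambda\by'+(1-\lambda)\by'')$ for some $\lambda\in(0,1)$, with $\varrho\ge1$ on $E^+$ and $0<\varrho\le1$ on $E^-$. If $\pm\varphi_{\bC}(\by)>0$, it follows that
\begin{equation}\label{eq:arc}
\lambda\varphi_{\bC}(\by')+(1-\lambda)\varphi_{\bC}(\by'')\le\varphi_{\bC}(\by)/\varrho\le\varphi_{\bC}(\by).
\end{equation}
When $\pm\varphi_{\bC}(\bz)>0$, this has two consequences.
\begin{itemize}
\item[(a)] If $\varphi'_{\bC}(\bz;\bd)>0$, then points just after $\bz$ are strictly better for the follower than $\bz$. By \eqref{eq:arc} with $\by=\bz$, all points before $\bz$ are strictly worse.
\item[(b)] If some $\by''\succ\bz$ is strictly better than $\bz$, then $\varphi'_{\bC}(\bz;\bd)>0$. To see this, use \eqref{eq:arc} with $\by'=\bz$ and $\by$ just after $\bz$.
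\end{itemize}

\textit{Step 4: proof of \eqref{eq:claim} for the sign $+$.} A witness for $T^+(\bz,\bd)$ lies in $U^+$, so (a) gives the implication from right to left.

Conversely, let $\bC\in U^+$ have $\Psi(\bC)$ entirely after $\bz$, and put $\bC_\vartheta=(1-\vartheta)\bC+\vartheta\bC^+\in U^+$. Since $\Psi(\bC^+)$ meets $I$, there is a smallest $\vartheta^*\in(0,1]$ such that $\Psi(\bC_{\vartheta^*})$ contains a point $\preceq\bz$. By closedness of the graph, this set also contains a point $\succeq\bz$, and hence $\bz$ itself. Thus $\varphi_{\bC_{\vartheta^*}}(\bz)=\val(\bC_{\vartheta^*})>0$. For $\vartheta$ slightly below $\vartheta^*$, we still have $\varphi_{\bC_\vartheta}(\bz)>0$, and (b) shows that $\bC_\vartheta$ is a witness.

\textit{Step 5: proof of \eqref{eq:claim} for the sign $-$.} Every $\bC\in U^-$ has $\varphi_{\bC}(\bz)<0$, so (b) gives the implication from left to right.

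Conversely, let $\bC$ be a witness and put $-\eta=\varphi_{\bC}(\bz)<0$. By (a), $\val(\bC)>-\eta$, and $\varphi_{\bC}\le-\eta$ at all points of $E^-$ that are $\preceq\bz$. The latter bound persists as we move from $\bC$ to $\bC^-\in U^-$. Some scenario on this segment has its value in $(-\eta,0)$. It belongs to $U^-$, and all its responses lie after $\bz$.

We obtain at most one test for each sign and each endpoint of $I$. The endpoints are computed by linear programming, by intersecting $Z$ with $\Psi(\bC^\pm)$ and with each edge of $Y$.
\end{proof}

\begin{lemma}\label{lem:tests}
Let $n=2$, and consider tests $T^\pm(\bz,\bd)$ with $\bz\in\R^2_+$ and $\bz,\bd$ linearly independent.
\begin{itemize}
\item[(i)] Deciding whether a test holds is in $NP$.
\item[(ii)] Fix the sign, $\bd$, and a line parallel to $\bd$ that misses the origin. The points $\bz\in\R^2_+$ on this line that pass the test form an interval.
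\item[(iii)] If profits are positive and $\bz+\zeta\bd\ge\mathbf{0}$ for small $\zeta>0$, the test is decidable in polynomial time.
\end{itemize}
\end{lemma}
\begin{proof}
(\textit{i}) Guess the lexicographic order of the pairs $(\bz^\top\bc^j,\bd^\top\bc^j)$, together with the ties among their first entries. Then $\varphi_{\bC}(\bz)$ and $\varphi'_{\bC}(\bz;\bd)$ are linear in $\bC$. What remains is a system of strict and weak linear inequalities.

(\textit{ii}) Write the line as $\bz^0+\zeta\bd$, and let $f_{\bC}(\zeta)=\varphi_{\bC}(\bz^0+\zeta\bd)$. This function is concave, and we denote its right derivative by $f'_{\bC}$. The conditions $f_{\bC}(\zeta)<0$ and $f'_{\bC}(\zeta)>0$ persist when $\zeta$ decreases, which settles the sign $-$.

For the sign $+$, let $\zeta_1<\zeta<\zeta_2$, where $\zeta_1$ and $\zeta_2$ pass the test. By monotonicity and concavity, $f_{\bC^+}(\zeta)>0$. If $f'_{\bC^+}(\zeta)>0$, we are done. Otherwise, take a witness $\bC$ for $\zeta_2$, which satisfies $f'_{\bC}(\zeta)>0$, and move from $\bC$ to $\bC^+$. The condition $f'(\zeta)\le0$ is closed in the scenario, as it says that $f(\zeta')\le f(\zeta)$ for all $\zeta'>\zeta$. At the first scenario where it holds, $f(\zeta)\ge f(\zeta_2)\ge f_{\bC}(\zeta_2)>0$. A slightly earlier scenario is a witness for $\zeta$.

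(\textit{iii}) Here $\varphi_{\bC}(\bz)>0$ for all $\bC$, so $T^-$ fails. Put $\by=\bz+\zeta\bd$. By concavity, $T^+$ holds exactly when
\[
\Delta(\zeta):=s\max_{\bC\in U}\{\varphi_{\bC}(\by)-\varphi_{\bC}(\bz)\}
\]
is positive for all small $\zeta>0$. Since $s\varphi_{\bC}(\by)=\max_t\{st-\sum_j(t-\by^\top\bc^j)^+\}$, we have
\[
\Delta(\zeta)=\max_{t,\,\bgam}\Big\{st+\sum_j\psi_j(t,\gamma_j)\Big\},\qquad
\psi_j(t,\gamma)=\max_{\bc\in U^j}\big\{-(t-\by^\top\bc)^+-\gamma\,\bz^\top\bc\big\}.
\]
We may restrict $\bgam$ to the vertices of $\Gamma$. These have $\lfloor s\rfloor$ unit entries and at most one fractional entry, equal to $s-\lfloor s\rfloor$.

The maximum in $\psi_j$ is attained at a vertex of $U^j$, or where the line $\by^\top\bc=t$ crosses a side of $U^j$. Call $t$ \textit{critical} if $t=\by^\top\bv$ for a vertex $\bv$ of some $U^j$. Between consecutive critical values, the value of each candidate point is affine in $t$, so every $\psi_j(\cdot,\gamma)$ is convex there. An optimal $t$ can be chosen among the profits $\by^\top\bc^j$ of an optimal scenario, and thus between the extreme critical values. Hence one of the at most $4k$ critical values is optimal. For each of them, and each position of the fractional entry, the best $\bgam$ is found by sorting the differences $\psi_j(t,1)-\psi_j(t,0)$.

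We run this procedure with $\zeta$ as a symbol. By linear independence, $y_1,y_2>0$ for small $\zeta>0$. Every number that occurs is a polynomial in $\zeta$ of degree at most three, divided by $y_1y_2$. Each comparison is therefore decided, for all small $\zeta>0$, by a lowest-order nonzero coefficient.
\end{proof}

\subsection{Complexity}
\begin{theorem}\label{thm:two}
Let $\varepsilon_f=0$ and fix a rational $\alpha_f\in(0,1)$. Then {\upshape[\textbf{SP-D}]} is $NP$-complete for $n=1$, and for $n=2$ with positive profits. It is $\Delta_2^p$-complete for $n=2$ with profits of arbitrary sign.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:twohard} gives the lower bounds. For $n=1$, Lemma~\ref{lem:local} produces no tests. For $n=2$ with positive profits, Lemma~\ref{lem:tests}(\textit{iii}) decides them. In both cases, a decision $\bx$ that is not refutable is a certificate that can be checked in polynomial time.

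Now let $n=2$ with arbitrary profits, and write $\bd^\perp=(-d_2,d_1)$. A test is unchanged when $\bz$ is multiplied by a positive number. Every test from Lemma~\ref{lem:local} can thus be normalized so that $\bz=\bd^\perp+\zeta\bd$ or $\bz=-\bd^\perp+\zeta\bd$. The numerator and the denominator of $\zeta$ have at most $\beta$ bits, for a bound $\beta$ that is polynomial in the input size and independent of $\bx$. Call such rationals \textit{short}.

There are $4|\mathcal{D}|$ choices of a direction, a line and a sign. For each choice, we find the smallest and the largest short $\zeta$ with $\bz\ge\mathbf{0}$ that passes the test, if there is one. By Lemma~\ref{lem:tests}(\textit{i}), the existence of such a $\zeta$ in a given interval is an $NP$ question. Distinct short rationals differ by at least $2^{-2\beta}$, so binary search needs polynomially many queries.

By Lemma~\ref{lem:tests}(\textit{ii}), every test that can arise now reduces to two comparisons. Given this table of endpoints, refutability is decidable in polynomial time. One more $NP$ query determines whether some $\bx\in X$ is not refutable.
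\end{proof}

The first row of Table~\ref{tab:results} follows from Theorems~\ref{thm:member} and~\ref{thm:twohard}. The other two rows follow from Theorems~\ref{thm:hard}, \ref{thm:member} and~\ref{thm:two}.

\section{Conclusion}\label{sec:conclusion}
Interval-valued samples and a CVaR follower make the semi-pessimistic interdiction model $\Sigma_2^p$-complete with only three follower variables. Unless $NP=coNP$, no equivalent MILP can be constructed in polynomial time, even for a three-item continuous knapsack. With four variables, scenario lists may need exponential length to achieve any prescribed approximation factor. For a follower with zero Wasserstein radius, we have determined the complexity in every fixed dimension, and it is risk aversion that lifts the problem above $NP$.

Two questions remain open. The first is whether hardness in fixed dimension persists when all data are integers encoded in unary. The second is the exact complexity for $n=2$ and $\varepsilon_f>0$. There, a general polyhedral support can destroy the monotonicity in the data on which Section~\ref{sec:two} relies.

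\end{document}
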